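\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\remark}{\noindent{\bf Remark. }}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Divergence and Convergence of Chebyshev Constants under Moment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Horv\'ath's Chebyshev-constant method for the quadratic program which prescribes all moments of a measure on $[-1,1]^d$, with the constraints truncated by degree. For $d\ge2$ and the logarithmic kernel, or the Riesz kernel of exponent $0<s<d-1$, we construct measures of finite energy whose Chebyshev constants grow faster than any given sequence. For $d\ge2$ and $0<s\le d/2$, the constants converge to the energy for all densities in $L^p$ if and only if $p\ge d/(d-s)$. For $d=1$ and logarithmic or Riesz kernels they always converge to the energy, and they exceed the constrained minimal energy by at most an absolute factor.
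\end{abstract}
\maketitle

\section{Introduction}

For a positive symmetric kernel satisfying Frostman's maximum principle, the Wiener energy of a compact set equals its Chebyshev constant, so it can be obtained from finite sums. In the abstract setting this goes back to Fuglede \cite{fu} and Ohtsuka \cite{o}; see also \cite{fn}, \cite{fr}. Horv\'ath \cite{h} proposed to use this principle in infinite quadratic programming, that is, for minimizing the energy under infinitely many linear constraints. One keeps finitely many constraints, replaces the minimal energy of the resulting set of measures by its Chebyshev constant, and lets the number of constraints grow.

We examine the simplest program of this type, in which all moments of a probability measure $\sigma$ on a cube are prescribed. Its only feasible point is $\sigma$, and its value is the energy $E(\sigma)$. Let $w_n(\sigma)$ be the minimal energy and $M_n(\sigma)$ the Chebyshev constant when the moments of degree at most $n$ are kept. (We do not consider the order of constraints produced by the cutting plane rule of \cite{h}.) We always have $w_n(\sigma)\to E(\sigma)$, and the question is whether
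\begin{equation}\label{conv}
\lim_{n\to\infty}M_n(\sigma)=E(\sigma).
\end{equation}
The proofs of \cite[Theorem 4 and Corollary 3]{h} rest on the claim that, under the maximum principle, finitely many constraints preserve the equality of Chebyshev constant and energy. This would give $M_n=w_n$. The claim is not correct, because the potential of a constrained minimizer need not be constant on its support; see the Appendix. But this does not decide \eqref{conv}, since the sets of measures shrink to a single point. Indeed, \eqref{conv} is immediate if the potential of $\sigma$ is continuous. For the kernel $|x-y|^{-s}$ this covers densities in $L^p$ with $p>d/(d-s)$. We know of no further result on \eqref{conv} in the literature.

We show that in several variables little more is true. Let $d\ge2$. For the logarithmic kernel, and for $0<s<d-1$, the constants of a measure of finite energy can tend to infinity arbitrarily fast (Theorem 1). This includes the planar logarithmic and the Newtonian kernels, which satisfy the maximum principle. For $0<s\le d/2$ we construct a density which belongs to every $L^p$ with $p<d/(d-s)$ and has unbounded constants (Theorem 2), and we prove \eqref{conv} at $p=d/(d-s)$ (Theorem 3). For the Coulomb kernel in $\mathbb R^3$ the exact condition is therefore $p\ge3/2$. On an interval, in contrast, \eqref{conv} holds for every measure, and $M_n\le Cw_n$ with an absolute constant (Theorem 4 and Corollary 2). Here the kernel may be any nonnegative, continuous, nonincreasing function of the distance that tends to infinity at $0$. For these kernels this proves the conclusion of \cite[Corollary 3]{h} for power moments, with no maximum principle.

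Several of our tools come from the classical moment problem. The relation between the largest possible atom and the Christoffel function is well known, cf.\ \cite{ak}, \cite{lpp}. On the interval we use the extremal solutions of Markov's $L$-problem \cite[Chapter VII]{kn}, and an identity for Cauchy transforms familiar from the theory of Weyl circles \cite{ak}. The main estimate there is a weighted Bernstein inequality, similar in spirit to those of Baranov \cite{ba}.

Section 2 fixes the notation. Section 3 contains the two constructions. Section 4 proves the convergence theorems which show that they are sharp. The Appendix lists the results quoted from the literature and gives an example with $M_2>w_2$ on an interval.

\section{Definitions and Notation}

Let $X=[-1,1]^d$, let $D=2\sqrt d$ be its diameter, and let $\mathcal M_1(X)$ be the set of probability measures on $X$ with the $w^*$-topology. We write $\cP_n$ for the real polynomials of total degree at most $n$, where $n\ge1$, and $|G|$ for the Lebesgue measure of $G$. The positive constants $c,C$ may change from line to line.

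All kernels are of the form $k(x,y)=\kappa(|x-y|)$, where $\kappa:(0,D]\to[0,\infty)$ is continuous and nonincreasing, and $\kappa(0)=\kappa(0+)=\infty$. The main examples are
$$\kappa_0(r)=\log\frac Dr,\qquad \kappa_s(r)=r^{-s}\quad(0<s<d).$$
Put $U^\mu(y)=\int k(x,y)\,d\mu(x)$, $E(\mu,\nu)=\int U^\mu d\nu$ and $E(\mu)=E(\mu,\mu)$. The mutual energy is lower semicontinuous (l.s.c.). For $\sigma\in\mathcal M_1(X)$ the set
$$\cR_n=\cR_n(\sigma):=\Big\{\mu\in\mathcal M_1(X):\int P\,d\mu=\int P\,d\sigma\ \ \forall P\in\cP_n\Big\}$$
is compact and convex. Let $\mathrm{Ex}\,\cR_n$ be the set of its extreme points and $\cR_n^{f}$ the set of its finitely supported members. Its minimal energy and its Chebyshev constant \cite[Definitions 4 and 5]{h} are
$$w_n(\sigma):=\inf_{\mu\in\cR_n}E(\mu),\qquad M_n(\sigma):=\sup_{\nu\in\cR_n^f}\ \inf_{\mu\in\mathrm{Ex}\,\cR_n}E(\mu,\nu).$$
Parts (a) and (b) of the next lemma are essentially contained in \cite{h}.

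\begin{lemma}\label{basic}
Let $\sigma\in\mathcal M_1(X)$.

\noindent{\rm(a)} $M_n(\sigma)=\inf_{\mu\in\cR_n}\sup_{\nu\in\cR_n}E(\mu,\nu)\ge w_n(\sigma)$.

\noindent{\rm(b)} $w_n(\sigma)\to E(\sigma)$.

\noindent{\rm(c)} Relation \eqref{conv} holds if there are $\mu_n\in\cR_n$ such that
$$\lim_{\rho\to0}\ \limsup_{n\to\infty}\ \sup_{\nu\in\cR_n}\iint_{|x-y|<\rho}k(x,y)\,d\mu_n(x)\,d\nu(y)=0.$$
\end{lemma}

\begin{proof}
The minimizers of the affine l.s.c.\ function $E(\cdot,\nu)$ form a compact face of $\cR_n$, which contains an extreme point. So $\mathrm{Ex}\,\cR_n$ may be replaced by $\cR_n$ in the definition of $M_n$. The minimax theorem (A1) of the Appendix lets us interchange the supremum and the infimum. By (A2) and the Krein--Milman theorem $\cR_n^f$ is dense in $\cR_n$, so the l.s.c.\ function $E(\mu,\cdot)$ has the same supremum on both sets. This proves the equality in (a), and the choice $\nu=\mu$ gives the inequality.

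The kernel $k_\rho=\min(k,\kappa(\rho))$ is a uniform limit of polynomials on $X\times X$. Hence $\iint k_\rho\,d\mu\,d\nu\to\iint k_\rho\,d\sigma\,d\sigma$ as $n\to\infty$, uniformly in $\mu,\nu\in\cR_n$. Now (b) and (c) follow from $w_n\le E(\sigma)$ and $k_\rho\le k\le k_\rho+k1_{\{|x-y|<\rho\}}$, letting $\rho\to0$.
\end{proof}

\section{Divergence in Several Variables}

Both constructions use the same mechanism. The moments force every measure of $\cR_n$ to put a little mass into a very small ball, while they allow some measure of $\cR_n$ to put much more mass at its center.

\begin{lemma}\label{mech}
Let $z\in X$, $m>0$, and suppose that $m|R(z)|\le\int|R|\,d\sigma$ for all $R\in\cP_n$.

\noindent{\rm(a)} There is a $\nu\in\cR_n$ with $\nu(\{z\})\ge m$.

\noindent{\rm(b)} Let $B$ be the ball of radius $\rho\le D$ about $z$. If $P\in\cP_n$ and $P\le1_B$ on $X$, then $M_n(\sigma)\ge m\,\kappa(\rho)\int P\,d\sigma$.
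\end{lemma}

\begin{proof}
By the Hahn--Banach theorem in $L^1(\sigma)$ there is a function $\psi$ with $|\psi|\le1$ and $mR(z)=\int R\psi\,d\sigma$ for all $R\in\cP_n$. Take $\nu=(1-\psi)\sigma+m\delta_z$. For every $\mu\in\cR_n$ we have $\mu(B)\ge\int P\,d\mu=\int P\,d\sigma$ and $E(\mu,\nu)\ge m\kappa(\rho)\mu(B)$. Lemma \ref{basic}(a) gives (b).
\end{proof}

\subsection{Arbitrarily Fast Divergence}

\begin{theorem}\label{fast}
Let $d\ge2$ and $\kappa=\kappa_s$ with $0\le s<d-1$. For every real sequence $(a_n)$ there is a $\sigma\in\mathcal M_1(X)$ such that $E(\sigma)<\infty$ and $M_n(\sigma)\ge a_n$ for all $n\ge4$.
\end{theorem}

\begin{proof}
We choose $1=r_0>r_1>\dots$ inductively, with $\kappa(r_j)\ge64^j$ for $j\ge1$. Let $\lambda_0$ be the uniform probability measure on $[-1,1]^{d-1}\times\{0\}$, and for $j\ge1$ let $\lambda_j$ be the one on $[-r_j,r_j]^{d-1}\times\{r_j\}$. Put
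$$\sigma=\sum_{j\ge0}\varepsilon_j\lambda_j,\qquad\varepsilon_j=\kappa(r_j)^{-2/3}\ \ (j\ge1),\qquad\varepsilon_0=1-\sum_{j\ge1}\varepsilon_j\ge\frac12.$$
Since $s<d-1$, we have $U^{\lambda_j}\le C\kappa(r_j)$ on $X$. Hence $E(\lambda_i,\lambda_j)\le C\sqrt{\kappa(r_i)\kappa(r_j)}$. As $\varepsilon_j\sqrt{\kappa(r_j)}\le2^{-j}$ for $j\ge1$, the energy of $\sigma$ is finite.

For $j\ge1$ let $\rho_j=Dr_j$ and
$$P_j(x)=\frac{x_d^2}{2\rho_j^2}\Big(1-\frac{|x|^2}{\rho_j^2}\Big)\prod_{1\le i<j}\Big(1-\frac{x_d}{r_i}\Big)^2\in\cP_{2j+2}.$$
If $r_j$ is small enough, the product over $i$ lies in $[\frac12,2]$ for $|x|\le\rho_j$, and so $P_j\le1_{B(0,\rho_j)}$. On $\supp\lambda_i$ we have $P_j=0$ if $i<j$, $P_j\ge3/(16D^2)$ if $i=j$, and $P_j\ge0$ if $i>j$. Thus $\int P_j\,d\sigma\ge c\varepsilon_j$.

By (A3) applied on $\supp\lambda_0$, the hypothesis of Lemma \ref{mech} holds with $z=0$ and $m=cn^{-2d}$. For small $r_j$ we get
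$$M_n(\sigma)\ge cn^{-2d}\varepsilon_j\kappa(Dr_j)\ge cn^{-2d}\kappa(r_j)^{1/3},\qquad n=2j+2,\ 2j+3,$$
where $c$ depends only on $d$ and $s$. It remains to take $r_j$ so small that this is at least $a_n$ for these two values of $n$.
\end{proof}

\subsection{Densities below the Critical Exponent}

\begin{theorem}\label{dens}
Let $d\ge2$, $\kappa=\kappa_s$ with $0<s<d$, and $p_*=\min\{2,d/(d-s)\}$. There is a $\sigma=f\,dx\in\mathcal M_1(X)$ such that $f\in L^p$ for every $p<p_*$,
$$E(\sigma)<\infty\qquad\mbox{and}\qquad\limsup_{n\to\infty}M_n(\sigma)=\infty.$$
\end{theorem}

A density bounded in $L^p$ gives a slab of thickness $\delta^e$ a mass of order at most $\delta^{be}$, where $b=1-1/p$. So it is not enough to thicken the hyperplane of Theorem \ref{fast}. We add many slabs of different thicknesses $\delta^{e_j}$, which miss the origin by about $\delta^\tau$. Together they will permit an atom of size almost $\delta^\eta$ at the origin, with $\eta$ as small as we please. The first lemma chooses the exponents and the second carries out the construction.

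\begin{lemma}\label{expo}
Let $0<b<\frac12$ and $\eta>0$. There are $\tau\in(0,1)$ and $e_0,e_1,\dots,e_N>0$ such that
\begin{equation}\label{e1}
\frac1{e_0}+\tau\sum_{j=1}^N\frac1{e_j}<1,
\end{equation}
\begin{equation}\label{e2}
\tau\sum_{j=1}^N\Big\lceil\frac S{e_j}-b\Big\rceil\ge S-\eta\qquad(0\le S\le be_0).
\end{equation}
\end{lemma}

\begin{proof}
The function $\varphi(u)=\lceil u-b\rceil-u$ has period $1$, equals $-u$ on $[0,b]$, and has mean $\frac12-b>0$. Therefore $\Phi(v)=\int_0^v\varphi(u)\frac{du}u$ is bounded below and tends to $\infty$ as $v\to\infty$. Fix $\varepsilon\in(0,1)$ with $\varepsilon\Phi\ge-\eta/2$. The substitution $u=S/y$ gives
$$G(S):=\varepsilon\int_\varepsilon^\infty\Big\lceil\frac Sy-b\Big\rceil\frac{dy}y=S+\varepsilon\Phi(S/\varepsilon).$$
Choose $S_*$ so that $\varepsilon\Phi(S/\varepsilon)\ge4$ for $S\ge S_*$, and then $\gamma\in(0,\frac14)$ with $2\gamma S_*\le\eta/2$. Treating $S\le S_*$ and $S>S_*$ separately, we find
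$$(1-2\gamma)G(S)\ge S-\eta\qquad(0\le S\le1/\gamma).$$
Take $q>1$ so close to $1$ that $(1-\gamma)(1-1/q)\ge(1-2\gamma)\log q$. Put
$$\tau=(1-\gamma)(1-1/q)\varepsilon,\qquad e_0=2/\gamma,\qquad e_j=\varepsilon q^{j-1}\quad(1\le j\le N),$$
with $N$ so large that $e_N\ge e_0$. The left side of \eqref{e1} is at most $\gamma/2+1-\gamma$.

Let $S\le be_0$, so that $S\le1/\gamma$. The function $\lceil S/y-b\rceil$ is nonincreasing in $y$ and vanishes for $y\ge e_0$. Hence the left side of \eqref{e2} is at least $\tau G(S)/(\varepsilon\log q)\ge(1-2\gamma)G(S)$.
\end{proof}

\begin{lemma}\label{block}
In the setting of Theorem \ref{dens} let $1<p<p_*$, let $\theta,A>0$, and let $X'\subset X$ be a closed cube. There are an integer $n\ge A$ and a bounded function $g\ge0$ on $X'$ with $\|g\|_p\le\theta$, such that $M_n(\sigma)\ge A$ for every $\sigma\in\mathcal M_1(X)$ whose restriction to $X'$ is $g\,dx$.
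\end{lemma}

\begin{proof}
A similarity changes the kernel and the norms only by constant factors. So we use coordinates $x=(u,v,x'')\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ in which $X'=[-1,1]^d$ and $X\subset B(0,L)$. Put $b=1-1/p$. Then $b<\frac12$ and $\eta:=(s-db)/2>0$. Take $\tau$ and $e_j$ from Lemma \ref{expo}. Let $\delta>0$ be small. The constants below do not depend on $\delta$, $n$ or $\sigma$.

Put $t=\delta^\tau$, $y_0(u)=0$, and $y_j(u)=t+\frac{ju}{2N}$ for $1\le j\le N$. For small $\delta$ the slabs
$$\Sigma_j=\{x\in X':|v-y_j(u)|\le\delta^{e_j}\},\qquad0\le j\le N,$$
are parallelepipeds of volume $2^d\delta^{e_j}$. With $\Omega=[\delta,2\delta]^d$ let
$$g=c_0\Big(\delta^{-d/p}1_\Omega+\sum_{j=0}^N\delta^{-e_j/p}1_{\Sigma_j}\Big),$$
where the constant $c_0>0$ is so small that $\|g\|_p\le\theta$.

\smallskip
{\it The forced mass.} By \eqref{e1} we can fix a large $S$ and even integers $\alpha_j\in[S/e_j,S/e_j+2]$ such that
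$$S-\alpha_0-\tau\sum_{j=1}^N\alpha_j\ge d+2.$$
Let $\rho=4\sqrt d\,\delta$, and let $l$ be the least integer with $(1-L^{-2})^l\le\delta^S$. Define
$$P(x)=\Big(\frac v\delta\Big)^{\alpha_0}\Big(1-\frac{|x|^2}{\rho^2}\Big)\Big(1-\frac{|x|^2}{L^2}\Big)^l\ \prod_{j=1}^N\Big(\frac{v-y_j(u)}t\Big)^{\alpha_j},$$
and let $n=\deg P$. Both $l$ and $n$ are comparable to $\log(1/\delta)$.

Clearly $P\le0$ on $X\setminus B(0,\rho)$. On $B(0,\rho)$ the third factor and the product over $j$ tend uniformly to $1$ as $\delta\to0$; here we use $\tau<1$. So $P\le C1_{B(0,\rho)}$ on $X$, and $P\ge\frac12$ on $\Omega$. Everywhere on $X$ we have
$$|P(x)|\le C\delta^{d-S}\Big(1-\frac{|x|^2}{L^2}\Big)^l\prod_{j=0}^N|v-y_j(u)|^{\alpha_j}.$$
On $\Sigma_j$ the $j$th factor of this product is at most $\delta^S$. On $X\setminus X'$ the $l$th power is at most $\delta^S$. Hence $|P|\le C\delta^d$ on all these sets, and
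\begin{equation}\label{forced}
\int P\,d\sigma\ge\tfrac12c_0\delta^{db}-C\delta^d\ge c\delta^{db}.
\end{equation}

\smallskip
{\it The permitted atom.} Let $R\in\cP_n$ with $\int|R|\,d\sigma\le1$. We write $\xi\preceq\xi'$ for $\xi\le Cn^C\xi'$, and we claim that
\begin{equation}\label{atom}
|R(0)|\preceq\delta^{-\eta}.
\end{equation}
By (A3), $\max_{\Sigma_j}|R|\preceq\delta^{-be_j}$. From now on set $x''=0$. Markov's inequality in the variable $v$ gives, for each fixed integer $a\ge0$,
\begin{equation}\label{jets}
|\partial_v^aR(u,y_j(u))|\preceq\delta^{-(a+b)e_j}\qquad(|u|\le1).
\end{equation}
List the pairs $(j,a)$ with $j\ge1$, $a\ge0$ and $(a+b)e_j<be_0$ in nondecreasing order of $(a+b)e_j$, and append the pair $(0,0)$. Denote the list by $(j_i,a_i)$, $0\le i\le I$, and put $S_i=(a_i+b)e_{j_i}$. The list does not depend on $\delta$. Successive division by the linear polynomials $v-y_{j_i}(u)$ gives Newton's expansion
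$$R=\sum_{i=0}^IR_i(u)\Pi_i+\tilde R\,\Pi_{I+1},\qquad\Pi_i=\prod_{h<i}\big(v-y_{j_h}(u)\big),$$
where $\tilde R$ is a polynomial and $\deg R_i\le n$.

We show by induction that $\max_{[-1,1]}|R_i|\preceq\delta^{-S_i}$. The factor $v-y_{j_i}(u)$ occurs exactly $a_i$ times in $\Pi_i$, and more often in every later product. So on the line $v=y_{j_i}(u)$,
$$a_i!\,R_i(u)\prod_{h<i,\ j_h\ne j_i}\big(y_{j_i}(u)-y_{j_h}(u)\big)=\partial_v^{a_i}R-\sum_{h<i}R_h(u)\,\partial_v^{a_i}\Pi_h.$$
By \eqref{jets} and the induction hypothesis, the modulus of the right side is $\preceq\delta^{-S_i}$ for $|u|\le1$. Each factor of the product on the left has the form $\beta(u-u_0)$ with $|\beta|\ge1/(2N)$ and $|u_0|\le2Nt\le1$. If a polynomial $F$ vanishes at such a point $u_0$, then on $[-1,1]$
$$\max|F(u)/(u-u_0)|\le\max|F'|\le(\deg F)^2\max|F|.$$
Dividing out the factors, of which there are at most $I$, completes the induction.

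At the origin $\Pi_{I+1}=0$, and $|\Pi_i|=\delta^{\tau i}$ for $i\le I$. The number of listed pairs with $(a+b)e_j<S_i$ is $\sum_{j\ge1}\lceil S_i/e_j-b\rceil$, and it is at most $i$. So \eqref{e2} gives $\tau i\ge S_i-\eta$, which proves \eqref{atom}.

\smallskip
By \eqref{forced}, \eqref{atom} and Lemma \ref{mech},
$$M_n(\sigma)\ge cn^{-C}\delta^{\eta+db-s}=cn^{-C}\delta^{-\eta}.$$
Both this bound and $n$ tend to infinity as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dens}]
Take disjoint closed cubes $X_0,X_1,\ldots\subset X$ of volume at most $1$, and exponents $p_i\in(1,p_*)$ increasing to $p_*$. For $i\ge1$ let $g_i$ and $n_i$ be given by Lemma \ref{block} for $X_i$, $p_i$, $\theta=2^{-i}$ and $A=i$. Then $\|g_i\|_p\le2^{-i}$ for $1\le p\le p_i$. Put $f=a1_{X_0}+\sum_{i\ge1}g_i$, with $a\ge0$ chosen so that $\int f=1$. Each $g_i$ is bounded, so $f\in L^p$ for all $p<p_*$. Since $2d/(2d-s)<p_*$, the Hardy--Littlewood--Sobolev inequality gives $E(\sigma)<\infty$. Finally $n_i\ge i$ and $M_{n_i}(\sigma)\ge i$.
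\end{proof}

\section{Sharpness of the Examples}

We now show that the exponent in Theorem \ref{dens} cannot be improved when $s\le d/2$, and that the condition $d\ge2$ is needed in both theorems.

\subsection{The Critical Exponent}

The potential of a density in $L^{d/(d-s)}$ may be unbounded, so $\sigma$ itself cannot in general serve as $\mu_n$ in Lemma \ref{basic}(c).

\begin{theorem}\label{crit}
Let $d\ge2$, $\kappa=\kappa_s$ with $0<s\le d/2$, and $p=d/(d-s)$. If $\sigma=f\,dx\in\mathcal M_1(X)$ and $f\in L^p$, then $M_n(\sigma)\to E(\sigma)$.
\end{theorem}

\begin{proof}
Here the constants may depend on $f$, $d$ and $s$. The conjugate exponent is $p'=d/s\ge p$.

We first construct $\mu_n$. Fix $K>1$ such that $G=\{1/K\le f\le K\}$ has positive measure. By (A4), $\max_X|P|\le C_1^n\int_G|P|$ for $P\in\cP_n$. Also $\int_{\{f>T\}}f\le T^{1-p}\|f\|_p^p$. So for $T=C_2^n$, with $C_2\ge K$ large,
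$$\Big|\int_{\{f>T\}}Pf\Big|\le\frac1K\int_G|P|\qquad(P\in\cP_n).$$
By the Hahn--Banach theorem there is a function $\psi$, vanishing off $G$, with $|\psi|\le1/K$ and the same moments up to degree $n$ as $f1_{\{f>T\}}$. Then $g=f1_{\{f\le T\}}+\psi$ satisfies $0\le g\le2\min(f,T)$, and $\mu_n=g\,dx\in\cR_n$.

Let $n\ge2$, $r=n^{-1/2}$ and $\nu\in\cR_n$. Partition $\mathbb R^d$ into a grid of cubes $Q$ of side $r$, and put $\tilde\nu=\sum_Qr^{-d}\nu(Q)1_Q$. The function $\Gamma(x)=(1-|x|^2/(2D)^2)_+^{\lfloor n/2\rfloor}$ satisfies $\int\Gamma\le Cr^d$, and $\Gamma(x)\ge c$ for $|x|\le\sqrt d\,r$. If $\operatorname{dist}(x,X)\le D$, then $\Gamma(x-\cdot)$ agrees on $X$ with an element of $\cP_n$, so $\Gamma*\nu(x)=\Gamma*f(x)$. Hence $\tilde\nu\le Cr^{-d}\,\Gamma*f$, and
\begin{equation}\label{smooth}
\|\tilde\nu\|_p\le C,\qquad\mbox{that is,}\qquad\Big(\sum_Q\nu(Q)^p\Big)^{1/p}\le Cr^{d/p'}.
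\end{equation}
If $|x-y|\ge r$ and $y'$ lies in the same cube as $y$, then $|x-y'|\le C|x-y|$. Young's inequality with the exponents $p$, $p$ and $d/(2s)\ge1$ therefore gives
\begin{equation}\label{middle}
\iint_{r\le|x-y|<\rho}\frac{d\mu_n(x)\,d\nu(y)}{|x-y|^s}\le C\iint_{|x-y'|<C\rho}\frac{f(x)\tilde\nu(y')}{|x-y'|^s}\,dx\,dy'\le C\rho^s.
\end{equation}

For the distances below $r$, let $H>0$ and $f_H=f1_{\{f>H\}}$. Then $g\le2H+2\min(f_H,T)$. Put $r_0=T^{-2/(d-s)}$, so that $\log(1/r_0)\le Cn$. We bound the minimum by $T$ when $|x-y|<r_0$, and use H\"older's inequality otherwise. For $y\in Q$ this gives
$$\int_{|x-y|<r}\frac{g(x)\,dx}{|x-y|^s}\le C\big(Hr^{d-s}+T^{-1}+n^{1/p'}\|f_H\|_{L^p(3Q)}\big).$$
By \eqref{smooth} and $p'\ge p$ we have $\sum_Q\nu(Q)\|f_H\|_{L^p(3Q)}\le Cr^{d/p'}\|f_H\|_p$. Since $nr^d\le1$, it follows that
$$\iint_{|x-y|<r}\frac{d\mu_n(x)\,d\nu(y)}{|x-y|^s}\le C\big(Hr^{d-s}+T^{-1}+\|f_H\|_p\big).$$
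Let $n\to\infty$ and then $H\to\infty$. The left side tends to $0$, uniformly in $\nu$. Together with \eqref{middle} this verifies the condition of Lemma \ref{basic}(c).
\end{proof}

Theorems \ref{dens} and \ref{crit} give the exact threshold.

\begin{corollary}
Let $d\ge2$, $\kappa=\kappa_s$ with $0<s\le d/2$, and $p\ge1$. Then \eqref{conv} holds for every $\sigma\in\mathcal M_1(X)$ of finite energy with a density in $L^p$ if and only if $p\ge d/(d-s)$.
\end{corollary}

\remark For $d\ge2$ and $d/2<s<d$ we know only that the threshold lies between $2$ and $d/(d-s)$. The restriction comes from the sign of the mean $\frac12-b$ in Lemma \ref{expo}.

\subsection{The Interval}

In this subsection $X=[-1,1]$, and all constants $C$ are absolute. The following statement does not involve a kernel.

\begin{theorem}\label{line}
There is an absolute constant $C$ with the following property. If $\sigma\in\mathcal M_1([-1,1])$ has no atoms and $n\ge1$, then there is a $\mu\in\cR_n(\sigma)$ such that, for all $\nu\in\cR_n(\sigma)$ and all $r>0$,
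$$(\mu\times\nu)\{|x-y|\le r\}\le C\,(\sigma\times\sigma)\{|x-y|\le r\}.$$
\end{theorem}

We begin by locating the scale below which the moments do not control the mass. Dyadic intervals are the closed intervals obtained from $X$ by repeated halving. Let $x_I$ be the center of $I$, and let $aI$ be the concentric interval of length $a|I|$. Put
$$\Lambda(I)=\max_{\nu\in\cR_n}\nu(3I),\qquad\beta(I)=\int\frac{|I|^2}{(x-x_I)^2+|I|^2}\,d\sigma(x).$$
We call $I$ {\it unresolved} if $\Lambda(I)\ge2000\,\beta(I)$. The interval $X$ is not unresolved, but all sufficiently short dyadic intervals are. Indeed, $\int|R|\,d\sigma$ is a norm on $\cP_n$, so $\inf_I\Lambda(I)>0$ by Lemma \ref{mech}(a), whereas $\beta(I)\to0$ uniformly as $|I|\to0$.

The maximal unresolved intervals will be called {\it cells}. They are finite in number and they tile $X$. Moreover
\begin{equation}\label{stop}
\Lambda(I)\le C\beta(I)\quad\mbox{for every dyadic interval $I$ containing a cell.}
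\end{equation}
This is clear unless $I$ is itself a cell. In that case its parent $I'$ satisfies $\Lambda(I)\le\Lambda(I')<2000\,\beta(I')\le C\beta(I)$.

The proof of the theorem rests on three lemmas.

\begin{lemma}\label{local}
Let $I$ be a cell of length $\ell$. Let $R\in\cP_n$ be nonnegative on $X$ and have only real zeros. Then
$$\Lambda(I)|R(z)|\le54\int R\,d\sigma\qquad(|\operatorname{Re}z-x_I|\le3\ell,\ |\operatorname{Im}z|\le\ell),$$
and $\int R\,d\sigma\le2\int_{X\setminus6I}R\,d\sigma$.
\end{lemma}

\begin{proof}
Since the zeros are real, $|R(z)|$ is nondecreasing in $|\operatorname{Im}z|$. So we may assume $\operatorname{Im}z=\ell$. Take $\nu\in\cR_n$ with $\nu(3I)=\Lambda(I)$, and write $F_\nu(z)=\int\frac{d\nu(x)}{x-z}$. Then $\ell\operatorname{Im}F_\nu(z)\ge\Lambda(I)/22$ and $\ell\operatorname{Im}F_\sigma(z)\le16\beta(I)$. Hence $\ell\,|F_\nu(z)-F_\sigma(z)|\ge\Lambda(I)/27$. As $(R(x)-R(z))/(x-z)$ is a polynomial in $x$ of degree less than $n$,
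$$|R(z)|\,|F_\nu(z)-F_\sigma(z)|=\Big|\int\frac{R(x)}{x-z}\,d(\nu-\sigma)(x)\Big|\le\frac2\ell\int R\,d\sigma.$$
This proves the first inequality. Since $\sigma(6I)\le10\beta(I)\le\Lambda(I)/200$, it also gives $\int_{6I}R\,d\sigma\le\frac12\int R\,d\sigma$.
\end{proof}

\begin{lemma}\label{zeros}
Let finitely many distinct real numbers $c_j$ and positive numbers $r_j$ satisfy, for each $j$,
$$\Big|\sum_{i\ne j}\frac1{c_j-c_i}\Big|\le\frac1{r_j},\qquad\sum_{i\ne j}\frac1{(c_j-c_i)^2}\le\frac1{r_j^2}.$$
Then $\sum_j\min\{1,r_j^2/(x-c_j)^2\}\le C$ for all $x\in\mathbb R$.
\end{lemma}

\begin{proof}
We may take $x=0$, and by symmetry it suffices to sum over the positive $c_j$. Number all the points increasingly, so that $c_1$ is the smallest positive one. For $j\ge2$ the second hypothesis gives
\begin{equation}\label{sep}
r_j\le c_j-c_{j-1},\qquad r_j/c_j\le(j-1)^{-1/2}.
\end{equation}
Call $j\ge1$ {\it large} if $r_j/c_j>j^{-3/5}$. The other indices contribute at most $\sum j^{-6/5}$.

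Let $j<j'$ be large indices in the same block $[l^3,(l+1)^3)$, where $l\ge2$. Put $F(y)=\sum_{i\notin[j,j']}(y-c_i)^{-1}$. By the hypotheses and the Cauchy--Schwarz inequality,
$$|F(c_j)|+|F(c_{j'})|\le\big(1+\sqrt{j'-j}\big)\Big(\frac1{r_j}+\frac1{r_{j'}}\Big)\le\frac{Cl^{14/5}}{c_j}.$$
Every term of $F$ decreases on $[c_j,c_{j'}]$, and each term with $1\le i<j$ decreases by at least $1/c_j-1/c_{j'}$. Hence $(l^3-1)(1-c_j/c_{j'})\le Cl^{14/5}$. So there is an absolute $l_0$ such that $c_{j'}\le2c_j$ whenever $l\ge l_0$.

For $l\ge l_0$ the points with large indices in the block thus lie in an interval $[a,2a]$ with $a>0$. By \eqref{sep} the corresponding intervals $(c_j-r_j,c_j)$ are disjoint subsets of $(0,2a)$. Summing over these indices we get $\sum r_j/c_j\le2$, and then $\sum r_j^2/c_j^2\le2(l^3-1)^{-1/2}$. This is summable in $l$. The indices below $l_0^3$ contribute at most $l_0^3$.
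\end{proof}

\begin{lemma}\label{markov}
Let $h$ be the step function equal to $\Lambda(I)/|I|$ on each cell $I$. There is a $\mu\in\cR_n$ with density at most $Ch$.
\end{lemma}

\begin{proof}
There is a finite $t$ such that $\int P\,d\sigma\le t\int_XP_+h\,dx$ for all $P\in\cP_n$. Otherwise a limit of normalized polynomials would give a $P\ne0$ with $P\le0$ on $X$ and $\int P\,d\sigma\ge0$, which is impossible since $\sigma$ has no atoms. Let $t>0$ be the least such number.

The moment vectors, up to degree $n$, of the functions $g$ with $0\le g\le h$ form a compact convex set with support function $P\mapsto\int P_+h$. The moment vector of $\sigma/t$ belongs to this set, and by the minimality of $t$ it lies on the boundary. So there are such a $g$ and a nonzero $P\in\cP_n$ with $tg\,dx\in\cR_n$ and $\int Pg=\int P_+h$. This means that
$$\mu:=t\,h\,1_{\{P>0\}}\,dx\in\cR_n.$$
We have to bound $t$, and we may assume $t>2$.

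For each cell $I$ the inequality $\mu(I)\le\Lambda(I)$ gives $|I\cap\supp\mu|\le|I|/t$. So a component $J$ of $\supp\mu$ contains no cell, and it overlaps at most two cells. If $I$ is the longer of these, then
\begin{equation}\label{short}
|J|\le2|I|/t,\qquad J\subset3I.
\end{equation}
Let $J_1,\dots,J_m$ be the components containing neither $1$ nor $-1$. Let $I_j$ be the corresponding cells and $\ell_j=|I_j|$. Let $\omega$ be the product of those of the factors $1+x$, $1-x$ which vanish somewhere on $\supp\mu$. The endpoints of the components, other than $\pm1$, are distinct zeros of $P$. Hence $2m+\deg\omega\le n$. Choose $c_j\in J_j$ maximizing $\prod_j\omega(c_j)\prod_{i<j}(c_i-c_j)^2$, and put
$$R=\omega\prod_{i=1}^m(x-c_i)^2\in\cP_n,\qquad Q_j=\prod_{i\ne j}(x-c_i),\qquad R_j=\omega Q_j^2.$$
By the choice of the points, $R_j\le R_j(c_j)$ on $J_j$. So \eqref{short} gives
\begin{equation}\label{piece}
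\int_{J_j}R\,d\mu\le4t^{-2}\ell_j^2\,\Lambda(I_j)R_j(c_j).
\end{equation}

The maximum of $|Q_j|$ on the square $|\operatorname{Re}z-c_j|\le\ell_j$, $|\operatorname{Im}z|\le\ell_j$ is attained at a point $z_j$ with $\operatorname{Im}z_j=\ell_j$. Put $r_j=\ell_j|Q_j(c_j)/Q_j(z_j)|\le\ell_j$. We have $|Q_j'(c_j)|\le|Q_j(z_j)|/\ell_j$ by Cauchy's estimate, and
$$|Q_j(z_j)|^2\ge|Q_j(c_j+\ii\ell_j)|^2\ge Q_j(c_j)^2\sum_{i\ne j}\frac{\ell_j^2}{(c_j-c_i)^2}.$$
These are the two hypotheses of Lemma \ref{zeros}. Further, $|c_j\pm1|\le\sqrt2\,|z_j\pm1|$, so $\ell_j^2R_j(c_j)\le2r_j^2|R_j(z_j)|$. We insert this into \eqref{piece} and apply both parts of Lemma \ref{local} to $R_j$. This yields
$$\int_{J_j}R\,d\mu\le\frac C{t^2}\int_{X\setminus6I_j}\frac{r_j^2}{(x-c_j)^2}\,R(x)\,d\sigma(x).$$
Outside $6I_j$ we have $|x-c_j|\ge\ell_j\ge r_j$. So by Lemma \ref{zeros} the components $J_1,\dots,J_m$ together contribute at most $Ct^{-2}\int R\,d\sigma$ to $\int R\,d\mu$.

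Suppose that a component $J$ contains $-1$, and let $I$ be its cell. Apply Lemma \ref{local} to $R_0=R/(1+x)$. Since $1+x\ge|I|$ on $X\setminus6I$,
$$\int_JR\,d\mu\le|J|\int R_0\,d\mu=|J|\int R_0\,d\sigma\le\frac{4|I|}t\int_{X\setminus6I}R_0\,d\sigma\le\frac4t\int R\,d\sigma.$$
The same holds at $1$. As $\int R\,d\mu=\int R\,d\sigma>0$, we arrive at $1\le Ct^{-2}+8t^{-1}$. Thus $t\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{line}]
Take $\mu$ from Lemma \ref{markov}. We may assume $r\le2$. Let $\mathcal D$ be the generation of dyadic intervals of length $\ell\in[r,2r)$. Their halves are shorter than $r$, so
$$\sum_{J\in\mathcal D}\sigma(J)^2\le2\,(\sigma\times\sigma)\{|x-y|\le r\}.$$
Let $\phi=\sum_{J\in\mathcal D}\ell^{-1}\sigma(J)1_J$, and let $\phi^*$ be its Hardy--Littlewood maximal function. Let $\mathcal Q$ consist of the maximal intervals in the family formed by the cells and the members of $\mathcal D$. These intervals tile $X$. Each $I\in\mathcal Q$ contains a cell and has $|I|\ge\ell$. The integrand defining $\beta(I)$ then varies by a bounded factor on each $J\in\mathcal D$. Together with \eqref{stop} this gives
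$$\Lambda(I)\le C\beta(I)\le C\int\frac{|I|^2\phi(x)\,dx}{(x-x_I)^2+|I|^2}\le C|I|\inf_I\phi^*.$$
If $J\in\mathcal D$ and $J\subset I\in\mathcal Q$, then $\mu(J)\le C\ell\Lambda(I)/|I|$. This follows from Lemma \ref{markov} if $I$ is a cell, and otherwise $J=I$. The sum of $\nu(3J)$ over these $J$ is at most $4\nu(3I)\le4\Lambda(I)$. By the maximal theorem in $L^2$,
\begin{align*}
(\mu\times\nu)\{|x-y|\le r\}&\le\sum_{J\in\mathcal D}\mu(J)\nu(3J)\le C\ell\sum_{I\in\mathcal Q}\frac{\Lambda(I)^2}{|I|}\\
&\le C\ell\int(\phi^*)^2\le C\ell\int\phi^2=C\sum_{J\in\mathcal D}\sigma(J)^2.\qedhere
\end{align*}
\end{proof}

\begin{corollary}\label{one}
Let $d=1$. For every kernel of Section 2 and every $\sigma\in\mathcal M_1(X)$,
$$w_n(\sigma)\le M_n(\sigma)\le Cw_n(\sigma)\quad(n\ge1),\qquad\lim_{n\to\infty}M_n(\sigma)=E(\sigma),$$
where $C$ is an absolute constant.
\end{corollary}

\begin{proof}
By monotone convergence Theorem \ref{line} also holds for the sets $\{|x-y|<r\}$. Integrating over level sets, we get $\iint\tilde k\,d\mu\,d\nu\le C\iint\tilde k\,d\sigma\,d\sigma$ for every nonnegative nonincreasing function $\tilde k$ of $|x-y|$. A measure of finite energy has no atoms. Taking $\tilde k=k$, and replacing $\sigma$ by an arbitrary member of $\cR_n$ of finite energy, we obtain $M_n\le Cw_n$.

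If $E(\sigma)<\infty$, the choice $\tilde k=k1_{\{|x-y|<\rho\}}$ verifies the condition of Lemma \ref{basic}(c). If $E(\sigma)=\infty$, then $M_n\ge w_n\to\infty$.
\end{proof}

In particular, by Theorems \ref{fast} and \ref{dens}, for each kernel $\kappa_s$ with $0\le s<d$ the relation \eqref{conv} holds for all measures of finite energy if and only if $d=1$.

\section{Appendix}

We collect the results quoted above.

\smallskip
\noindent(A1) {\it Minimax theorem} (\cite[Theorem 5.2]{fr}, \cite[Theorem 2.4.1]{ah}). Let $A$ be a compact convex set in a Hausdorff topological vector space, and let $B$ be a convex set. If $F:A\times B\to(-\infty,\infty]$ is l.s.c.\ and convex on $A$ and concave on $B$, then $\sup_B\inf_AF=\inf_A\sup_BF$.

\smallskip
\noindent(A2) {\it Extreme points} \cite[Theorem 2.1]{ka}. Consider the probability measures on a compact metric space with prescribed integrals of finitely many continuous functions. Every extreme point of this set is finitely supported.

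\smallskip
\noindent(A3) {\it Markov's and Nikolskii's inequalities}, cf.\ \cite{be}. On $[-1,1]$ we have $\max|P'|\le n^2\max|P|$ for $P\in\cP_n$. Consequently, on a cube $|P|$ is at least half of its maximum on a set of relative measure $cn^{-2d}$. By affine invariance, for every parallelepiped $\Sigma\subset\mathbb R^d$,
$$\max_\Sigma|P|\le C_d\,n^{2d}\,|\Sigma|^{-1}\int_\Sigma|P|.$$

\noindent(A4) {\it Remez's inequality} \cite{bg}. If $G\subset X$ is measurable, $|G|>0$ and $P\in\cP_n$, then $\max_X|P|\le(4d|X|/|G|)^n\sup_G|P|$. Apply this to the part of $G$ where $|P|\le2|G|^{-1}\int_G|P|$, which has measure at least $|G|/2$. We obtain $\max_X|P|\le C_G^n\int_G|P|$ for $n\ge1$.

\smallskip
The last example shows that the constant in Corollary \ref{one} cannot be $1$. It also shows where the argument of \cite{h} fails.

\medskip
\noindent{\bf Example.} Let $d=1$, $\kappa=\kappa_0$, and let $\sigma$ be the semicircle law on $[-\frac12,\frac12]$. There is a constant $a$ such that $U^\sigma(x)=a-4x^2$ on $\supp\sigma$ and $U^\sigma(x)>a-4x^2$ elsewhere, cf.\ \cite[Section IV.5]{st}. Hence $E(\sigma,\nu)\ge E(\sigma)$ for all $\nu\in\cR_2$, although $U^\sigma<E(\sigma)$ on a set of positive $\sigma$-measure. So $\cR_2$ is not appropriate in the sense of \cite[Definition 3]{h}, contrary to \cite[Lemma 10]{h}.

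The logarithmic energy is strictly positive on nonzero differences of probability measures of finite energy \cite[Lemma I.1.8]{st}. So for $\mu\in\cR_2\setminus\{\sigma\}$ of finite energy,
$$E(\mu)=E(\mu-\sigma)+2E(\mu,\sigma)-E(\sigma)>E(\sigma).$$
Thus $w_2(\sigma)=E(\sigma)$, and $\sup_{\nu\in\cR_2}E(\mu,\nu)>E(\sigma)$ for every $\mu\in\cR_2\setminus\{\sigma\}$. The same holds for $\mu=\sigma$, because by Lemma \ref{mech}(a) some $\nu\in\cR_2$ has an atom at $1$. This supremum is l.s.c.\ in $\mu$, so it attains its minimum. Therefore $M_2(\sigma)>w_2(\sigma)$.

\begin{thebibliography}{99}
\bibitem{ah} D. R. Adams, L. I. Hedberg, Function Spaces and Potential Theory, Springer (1996).
\bibitem{ak} N. I. Akhiezer, The Classical Moment Problem and Some Related Questions in Analysis, Oliver and Boyd (1965).
\bibitem{ba} A. D. Baranov, Bernstein-type inequalities for shift-coinvariant subspaces and their applications to Carleson embeddings, {\it J. Funct. Anal.} {\bf 223}, 116--146 (2005).
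\bibitem{be} P. Borwein, T. Erd\'elyi, Polynomials and Polynomial Inequalities, Springer (1995).
\bibitem{bg} Yu. A. Brudnyi, M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, {\it Math. USSR-Izv.} {\bf 7}, 345--356 (1973).
\bibitem{fn} B. Farkas, B. Nagy, Transfinite diameter, Chebyshev constant and energy on locally compact spaces, {\it Potential Anal.} {\bf 28}, 241--260 (2008).
\bibitem{fr} B. Farkas, Sz. Gy. R\'ev\'esz, Potential theoretic approach to rendezvous numbers, {\it Monatsh. Math.} {\bf 148}, 309--331 (2006).
\bibitem{fu} B. Fuglede, On the theory of potentials in locally compact spaces, {\it Acta Math.} {\bf 103}, 139--215 (1960).
\bibitem{h} \'A. P. Horv\'ath, Potential theory and quadratic programming, arXiv:1611.02824 (2016).
\bibitem{ka} A. F. Karr, Extreme points of certain sets of probability measures, with applications, {\it Math. Oper. Res.} {\bf 8}, 74--85 (1983).
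\bibitem{kn} M. G. Krein, A. A. Nudelman, The Markov Moment Problem and Extremal Problems, Amer. Math. Soc. (1977).
\bibitem{lpp} J. B. Lasserre, E. Pauwels, M. Putinar, The Christoffel--Darboux Kernel for Data Analysis, Cambridge Univ. Press (2022).
\bibitem{o} M. Ohtsuka, On various definitions of capacity and related notions, {\it Nagoya Math. J.} {\bf 30}, 121--127 (1967).
\bibitem{st} E. B. Saff, V. Totik, Logarithmic Potentials with External Fields, Springer (1997).
\end{thebibliography}

\end{document}
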